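\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\allowdisplaybreaks
\begin{document}

\title{\LARGE \bf Ramp Placement and Simultaneous Stabilization\\ of Congested Traffic Flow on Road Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We design a boundary output feedback law for congested traffic on a road network with merges, diverges and cycles. Each road follows the Aw-Rascle-Zhang model, merging priorities are fixed, and the entrance and exit flows are prescribed. Ramp meters act at some junctions, and only the entrance speeds are measured. Under a condition on the graph and the ramp locations alone, the linearized network is exponentially stabilized for all road parameters, and in finite time if there is no directed cycle. The boundary couplings need not be dissipative. The same law, switched on smoothly, gives exponential convergence in $C^1$ for the nonlinear model, for compatible initial perturbations that are small in a stronger norm. The condition is sharp: when it fails, some choice of parameters, with two segments per road, makes the linearized network impossible to stabilize. On a tree, whatever the parameters, the linearized network is stabilizable if and only if disjoint paths join the entrances to ramps. For the two connected roads studied by Yu, Auriol and Krstic the condition always holds, so their dissipativity assumption is not needed for stabilization.
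\end{abstract}

\section{Introduction}

Congested freeways carry stop-and-go waves, which waste time and fuel and make driving less safe. At the macroscopic level these waves are commonly described by the Aw-Rascle-Zhang (ARZ) model \cite{AR,Zhang}, a pair of nonlinear hyperbolic partial differential equations (PDEs) for density and speed. Coupling conditions that extend the model to networks can be found in \cite{HR,Kolb}.

Ramp metering provides a boundary input for these equations. For one road, the linearized model was stabilized by backstepping in \cite{YK}. Yu, Auriol and Krstic \cite{YAK} then considered two roads in series with a ramp at their junction. Their Theorem~1 states that a full-state feedback makes the linearized system exponentially stable in $L^2$, provided that the boundary couplings are dissipative. They present it as a step towards general networks. Output feedback and event-triggered designs followed \cite{YAK2,Espitia}, still for two linearized roads. We address two questions here. Can one stabilize without dissipativity? On a general network, where must the ramps be?

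The closest general results concern underactuated networks of linear hyperbolic systems. Auriol \cite{Auriol} stabilizes chains by output feedback. Braun, Auriol and Brivadis \cite{BAB} obtain exponential stabilization by dynamic state feedback on networks that may contain cycles. Both works assume that the open-loop system without in-domain couplings is exponentially stable. The second also assumes a Fattorini-Hautus condition, which has to be checked for the parameters at hand. Controllability of pure transport networks is studied in \cite{Chitour}, and actuator placement on a cycle of pedestrian corridors in \cite{BB}. Predictor feedback for a single quasilinear $2\times2$ system is developed in \cite{Strecker}.

Our contribution is an answer to both questions for congested networks with fixed merging priorities and prescribed entrance and exit flows. It is stated in terms of two graph notions, \emph{shielded sets} and \emph{linkings} (Definition~\ref{def}).
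\begin{itemize}
\item If there is no shielded set, then for all parameters a feedback from one speed sensor per entrance stabilizes the linearized network exponentially. It does so in finite time if there is no directed cycle (Theorem~\ref{thm:lin}). The open loop may have infinitely many unstable modes.
\item This feedback, switched on smoothly, gives local exponential convergence for the nonlinear model, with a loss of derivatives (Theorem~\ref{thm:nl}).
\item The linearized network is stabilizable for \emph{some} parameters exactly when there is a linking. If roads may consist of several segments, it is stabilizable for \emph{all} parameters exactly when there is no shielded set (Theorem~\ref{thm:conv}). On trees the two conditions coincide (Corollary~\ref{cor}).
\end{itemize}

Several tools are borrowed. Disjoint paths determine the generic rank of structured transfer matrices \cite{Woude}. Shielded sets are a variant of the forts of zero forcing \cite{FH}, a theory tied to strong structural controllability \cite{MZC}. The controller comes from a B\'ezout identity in a convolution algebra, as in \cite{CD}, and inverting delays is the idea behind flatness of delay systems \cite{FM}. Playing a growing high norm against a decaying low norm is a standard device in nonlinear PDEs; see for instance \cite{GT}.

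Section II sets up the model and the graph conditions. Section III constructs the feedback and proves convergence. Section IV proves the converse statements. Section V gives examples, including the system of \cite{YAK}, and Section VI concludes.

\section{Problem Statement}

The network is a finite directed graph whose edges are the roads. Parallel roads and directed cycles are allowed. Road $e$ runs from node $e^-$ to node $e^+$ and is identified with $[0,L_e]$. Each node is an \emph{entrance} (one outgoing road, no incoming road), an \emph{exit} (one incoming road, no outgoing road) or a \emph{junction} (at least one of each). Every node can be reached from an entrance and leads to an exit.

We write $\cE$ for the set of entrances, $m=|\cE|$, $\cJ$ for the set of junctions, and $\cN=\cE\cup\cJ$. The junctions that carry a metered ramp form a set $\cR$. The graph together with $\cR$ is the \emph{layout}.

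\subsection{ARZ PDE model}

The density $\rho_e$ and speed $v_e$ on road $e$ satisfy
\begin{align}
\partial_t\rho_e+\partial_xq_e&=0,\label{arz1}\\
\partial_t(\rho_ew_e)+\partial_x(q_ew_e)&=-\frac{\rho_e(v_e-V_e(\rho_e))}{\tau_e},\label{arz2}
\end{align}
where $q_e=\rho_ev_e$, $w_e=v_e+p_e(\rho_e)$ and
\[
p_e(\rho)=v_m(\rho/\rho_{m,e})^{\gamma_e},\qquad V_e=v_m-p_e.
\]
As in \cite{YAK}, the maximum speed $v_m$ is common to all roads, while $\rho_{m,e},\gamma_e,\tau_e>0$ depend on the road.

\subsection{Boundary conditions}

Each road has a priority $\alpha_e>0$, and the priorities of the roads that end at a given node add up to one. Let $U_j$ be the ramp flow at junction $j$, with $U_j\equiv0$ if $j\notin\cR$. At $j$ we impose
\begin{align}
q_e(L_e,t)&=\alpha_e\Big(\sum_{l^-=j}q_l(0,t)-U_j(t)\Big),&&e^+=j,\label{bc1}\\
w_e(0,t)&=\sum_{l^+=j}\alpha_lw_l(L_l,t),&&e^-=j.\label{bc2}
\end{align}
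The entrance and exit flows are constant:
\begin{equation}\label{bc3}
\begin{aligned}
q_e(0,t)&=q_e^\star&&\text{if $e^-$ is an entrance},\\
q_e(L_e,t)&=q_e^\star&&\text{if $e^+$ is an exit}.
\end{aligned}
\end{equation}
For two roads in series these are the conditions of \cite{YAK}. At a merge we use fixed priorities and the flux-weighted mean of $w$, in the spirit of \cite{Kolb}, and we do not modify the downstream pressure as is done in \cite{HR}. A junction imposes one condition per adjacent road, which is the number that congested traffic admits. The split at a diverge is therefore decided by the traffic on the outgoing roads.

\subsection{Steady states}

We fix constants $\rho_e^\star>0$, $v_e^\star=V_e(\rho_e^\star)>0$ and $U_j^\star\ge0$ that satisfy \eqref{bc1}-\eqref{bc3}, with $q_e^\star=\rho_e^\star v_e^\star$. Every road is congested, meaning that
\[
\mu_e=\sigma_e-v_e^\star>0,\qquad\text{where }\sigma_e=\gamma_ep_e(\rho_e^\star).
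\]
The lengths, road constants, priorities and such a steady state are called the \emph{parameters}. We set
\begin{gather*}
f_e=L_e/v_e^\star,\qquad b_e=L_e/\mu_e,\qquad \kappa_e=f_e+b_e,\\
a_e=f_e/\tau_e,\qquad g_e=q_e^\star/\sigma_e.
\end{gather*}
Thus $f_e$ and $b_e$ are the travel times of the forward and backward waves.

The priorities define a random \emph{upstream walk}. From a junction $j$ it picks a road $e$ with $e^+=j$, with probability $\alpha_e$, and moves to $e^-$. It stops at an entrance, which happens almost surely. Hence the matrix
\[
\bar A_{nj}=\sum_{e^-=n,\;e^+=j}\alpha_e,\qquad n,j\in\cN,
\]
and its principal submatrices have spectral radius less than one. They are nilpotent if there is no directed cycle.

\begin{rem}\label{rem:free}
The priorities, and on each road the numbers $\sigma_e\in(0,v_m]$, $a_e>0$ and $0<b_e<\kappa_e$, can be prescribed freely. Indeed, take $U^\star=0$, set $Q_n=1$ at the exits, and solve $Q_n=\sum_{e^-=n}\alpha_eQ_{e^+}$ on $\cN$ with the series $\sum_k\bar A^k$. The solution is positive because every node leads to an exit. Put $q_e^\star=\alpha_eQ_{e^+}$. On each road, take $v^\star=\sigma b/\kappa$, $L=(\sigma-v^\star)b$, $\tau=(\kappa-b)/a$, $\gamma=\sigma/(v_m-v^\star)$, $\rho^\star=q^\star/v^\star$ and $\rho_m=\rho^\star(1-v^\star/v_m)^{-1/\gamma}$.
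\end{rem}

\subsection{Linearized model in Riemann coordinates}

The state $Z=(\tilde w_e,z_e)_e$ and the input $u$ are
\[
\tilde w_e=w_e-v_m,\quad z_e=\frac{g_e\mu_e}{v_e^\star}(v_e-v_e^\star),\quad u=U-U^\star.
\]
Since $q=v\rho_m((w-v)/v_m)^{1/\gamma}$, the linear part of $q_e-q_e^\star$ is
\[
\tilde q_e=g_e\tilde w_e+z_e.
\]
Linearizing \eqref{arz1}-\eqref{arz2} gives
\begin{align}
\partial_t\tilde w_e+v_e^\star\partial_x\tilde w_e&=-\frac{1}{\tau_e}\tilde w_e,\label{lin1}\\
\partial_tz_e-\mu_e\partial_xz_e&=-\frac{g_e\mu_e}{v_e^\star\tau_e}\tilde w_e.\label{lin2}
\end{align}
With node signals $\omega_n$ and $\eta_n$, and with $u_n=0$ for $n\notin\cR$, the boundary conditions become
\begin{align}
&\tilde w_e(0,t)=\omega_{e^-}(t),\qquad \tilde q_e(L_e,t)=\alpha_e\eta_{e^+}(t),\label{lin3}\\
&\omega_j(t)=\sum_{e^+=j}\alpha_e\tilde w_e(L_e,t),\qquad j\in\cJ,\label{lin4}\\
&\eta_n(t)=\sum_{e^-=n}\tilde q_e(0,t)-u_n(t),\qquad n\in\cN,\label{lin5}\\
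&\eta_n(t)=0\quad\text{at entrances and exits}.\label{lin6}
\end{align}
They express the incoming values $\tilde w_e(0,t)$, $z_e(L_e,t)$ through $u$ and the outgoing values $\tilde w_e(L_e,t)$, $z_e(0,t)$. By the method of characteristics, $L^2$ initial states and $L^2_{\rm loc}$ inputs give unique solutions with $L^2_{\rm loc}$ traces.

The measurement is $y=(\omega_i)_{i\in\cE}$. A speed sensor provides it, because $w=v+p(q^\star/v)$ at an entrance.

\begin{defn}\label{def}
A \emph{linking} is a family of $m$ node-disjoint directed paths, each from an entrance to a node of $\cR$. A nonempty set $S\subset\cN\setminus\cR$ is \emph{shielded} if
\begin{enumerate}
\item every node of $S$ can be reached from an entrance by a directed path contained in $S$, and
\item no junction outside $S$ receives exactly one road from $S$.
\end{enumerate}
\end{defn}

In congestion a ramp acts through waves that travel upstream. A wave that enters a shielded set from a junction does so along at least two roads, and its copies may later cancel. We exclude this by a hypothesis that involves no parameter.

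\begin{ass}\label{ass}
The layout has no shielded set.
\end{ass}

\section{Output Feedback Control Design}

We first reduce the network to a convolution equation from $u$ to $y$. Assumption~\ref{ass} lets us invert its input matrix up to a finite time advance, and the inverse yields a causal controller.

For a measure $X$ on $\mathbb R$ let $\|X\|_\lambda=\int\ee^{\lambda t}\,d|X|(t)$. Let $\cM$ be the convolution ring of real measures whose support is bounded below and for which $\|X\|_\lambda<\infty$ for some $\lambda>0$. Let $\cM_+$ be the subring of those supported in $[0,\infty)$, and let $\delta_t$ be the Dirac mass at $t$. Convolution is written as a product. For matrices, $\|\cdot\|_\lambda$ is the largest column sum of the norms of the entries. For a square matrix $X$ over $\cM_+$, Neumann series give two facts.

(M1) If the matrix of total variations of $X$ has spectral radius less than one, then $I-X$ is invertible over $\cM_+$. Indeed, $(\|X_{ij}\|_\lambda)_{ij}$ still has spectral radius less than one for small $\lambda>0$.

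(M2) If the atom $X(\{0\})$ is invertible, then $X$ has an inverse supported in $[0,\infty)$ with $\|X^{-1}\|_{-\Lambda}<\infty$ for large $\Lambda$. Indeed, $\|X-X(\{0\})\delta_0\|_{-\Lambda}\to0$ as $\Lambda\to\infty$.

\subsection{Reduction to a convolution equation}

Extend all signals by zero to $t<0$. On one road with zero initial state, \eqref{lin1}-\eqref{lin2} give
\begin{align*}
\tilde w(x,t)&=\ee^{-ax/L}\,\tilde w(0,t-x/v^\star),\\
z(0,t)&=z(L,t-b)-\frac{ga}{\kappa}\int_0^\kappa\ee^{-a\theta/\kappa}\tilde w(0,t-\theta)\,d\theta.
\end{align*}
Therefore
\begin{align*}
\tilde w_e(L_e,\cdot)&=\ee^{-a_e}\delta_{f_e}\omega_{e^-},\\
\tilde q_e(0,\cdot)&=\delta_{b_e}\tilde q_e(L_e,\cdot)+D_e\omega_{e^-},
\end{align*}
where
\begin{equation}\label{De}
D_e=g_e\Big(\delta_0-\ee^{-a_e}\delta_{\kappa_e}-\frac{a_e}{\kappa_e}\ee^{-a_e\theta/\kappa_e}\mathbf 1_{[0,\kappa_e]}\,d\theta\Big).
\end{equation}
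A nonzero initial state adds terms supported in $[0,\kappa_e]$. Their $L^2$ and $L^\infty$ norms are bounded by a constant times the same norm of the initial state.

Define matrices indexed by $\cN$ by
\begin{gather*}
A_{nj}=\sum\alpha_e\delta_{b_e},\qquad F_{jn}=\sum\alpha_e\ee^{-a_e}\delta_{f_e},\\
D=\operatorname{diag}\Big(\sum_{e^-=n}D_e\Big),
\end{gather*}
where the first two sums run over the roads from $n$ to $j$. Let $E$ and $J$ be the inclusions of $\mathbb R^{\cE}$ and $\mathbb R^{\cR}$ in $\mathbb R^{\cN}$. Note that $AE=0$. Conditions \eqref{lin3}-\eqref{lin6} now read
\begin{equation}\label{nodes}
\begin{aligned}
\omega&=F\omega+Ey+d_\omega,\\
\eta&=A\eta+D\omega-Ju+d_\eta,\qquad E^\top\eta=0,
\end{aligned}
\end{equation}
where $d_\omega$ and $d_\eta$ come from the initial state. The total variations of $A$ and $F^\top$ are bounded entrywise by $\bar A$. By (M1), $G=(I-A)^{-1}$ and $(I-F)^{-1}$ exist over $\cM_+$. They have compact support if there is no directed cycle. Eliminating $\omega$ and $\eta$ gives
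\begin{equation}\label{io}
Py=Bu+d,
\end{equation}
with
\begin{gather*}
P=E^\top GD(I-F)^{-1}E,\qquad B=E^\top GJ,\\
d=-E^\top G\big(D(I-F)^{-1}d_\omega+d_\eta\big).
\end{gather*}
All delays in $A$ and $F$ are positive. Hence $P(\{0\})$ is the diagonal matrix of the $g_e$ of the entrance roads, which is invertible.

\begin{lem}\label{lem:inv}
Under Assumption~\ref{ass}, $B$ has a right inverse $B^\dagger$ over $\cM$. It can be taken with compact support if there is no directed cycle.
\end{lem}

\begin{proof}
We claim that for every $S\subset\cN\setminus\cR$ and every $\phi\in\cM^S$ there is $\theta\in\cM^{\cN}$ with
\begin{equation}\label{claim}
E^\top\theta=0,\qquad ((I-A)\theta)_n=\phi_n\quad(n\in S).
\end{equation}
We use induction on $|S|$, the empty set being trivial. A nonempty $S$ is not shielded, so one of two cases occurs.

\emph{Case 1.} The set $S'$ of nodes of $S$ that cannot be reached from an entrance within $S$ is nonempty. Then $S'\subset\cJ$, and no road goes from $S\setminus S'$ to $S'$. So the entries $\theta_j$ with $j\in S'$ do not occur in the equations indexed by $S\setminus S'$. Solve those equations by induction. The block $(I-A)_{S'S'}$ is invertible by (M1), so we can then change $\theta$ on $S'$ to satisfy the remaining ones.

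\emph{Case 2.} A junction $j\notin S$ receives exactly one road $e$ from $S$. Among the equations indexed by $S$, the entry $\theta_j$ occurs only in equation $e^-$. Its coefficient there is $-\alpha_e\delta_{b_e}$, a unit of $\cM$. Solve the equations indexed by $S\setminus\{e^-\}$ by induction, and then change $\theta_j$ to satisfy the last one.

This proves the claim. Given $c\in\cM^{\cE}$, apply it with $S=\cN\setminus\cR$ and $\phi=-(Ec)|_S$. Since $AE=0$, the vector $(I-A)(Ec+\theta)$ vanishes outside $\cR$, so it equals $Ju$ for some $u\in\cM^{\cR}$. Then $Bu=E^\top(Ec+\theta)=c$. Taking for $c$ the columns of the identity gives $B^\dagger$. Without directed cycles the inverse in Case 1 is a finite sum, and every step preserves compact supports.
\end{proof}

The proof also gives a test for Assumption~\ref{ass}. Start from $\cN\setminus\cR$ and keep deleting $S'$ or $e^-$ as in the two cases. No node of a shielded set is ever deleted, so the assumption holds exactly when the process ends with the empty set.

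\subsection{Feedback law with flow inputs at the ramps}

Fix any $h>0$. We call a pair $(H,K)$ of compactly supported matrices over $\cM_+$ \emph{admissible} if $H(\{0\})$ is invertible, $K$ is supported in $[h,\infty)$, and
\begin{equation}\label{bezout}
\Delta=PH-BK-I\quad\text{satisfies}\quad\|\Delta\|_\lambda<1
\end{equation}
for some $\lambda>0$. We may always decrease $\lambda$ so that $G$ and $(I-F)^{-1}$ have finite $\lambda$-norm.

\begin{lem}\label{lem:bez}
If $B$ has a right inverse $B^\dagger$ over $\cM$, then an admissible pair exists. If $P$ and $B^\dagger$ have compact support, one can take $\Delta=0$.
\end{lem}

\begin{proof}
Choose $T\ge h$ such that $B^\dagger$ is supported in $[h-T,\infty)$. With $P^{-1}$ given by (M2), set
\begin{equation}\label{gains}
H=P^{-1}|_{[0,T]},\qquad K_\infty=B^\dagger(PH-I).
\end{equation}
Then $H(\{0\})=P(\{0\})^{-1}$. The matrix $PH-I$ has entries in $\cM_+$. It equals $-P\,(P^{-1}|_{(T,\infty)})$, so it is supported in $[T,\infty)$. Hence $K_\infty$ has entries in $\cM_+$, is supported in $[h,\infty)$, and satisfies $PH-BK_\infty=I$.

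Let $K=K_\infty|_{[0,T']}$. Then $\Delta=B(K_\infty-K)$ tends to zero in $\|\cdot\|_\lambda$ as $T'\to\infty$, for a small fixed $\lambda>0$. It vanishes for large $T'$ if $K_\infty$ has compact support.
\end{proof}

Given an admissible pair supported in $[0,T_0]$, the controller is
\begin{equation}\label{ctrl}
\begin{aligned}
\int_{[0,T_0]}H(d\theta)\,\xi(t-\theta)&=y(t),\\
u(t)&=\int_{[h,T_0]}K(d\theta)\,\xi(t-\theta).
\end{aligned}
\end{equation}
By (M2), the first equation determines $\xi(t)\in\mathbb R^m$ causally from $y$ and the initial memory $\xi|_{(-T_0,0)}$. The closed-loop state is measured by
\[
N(t)=\|Z(\cdot,t)\|_{L^2}+\|\xi\|_{L^2(t-T_0,t)}.
\]

\begin{thm}\label{thm:lin}
Under Assumption~\ref{ass}, an admissible pair exists for all parameters and every $h>0$. For any admissible pair, the closed loop \eqref{lin1}-\eqref{lin6}, \eqref{ctrl} has a unique solution for every $L^2$ initial state and memory, and there are $C,\lambda>0$ such that
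\begin{equation}\label{exp}
N(t)\le C\ee^{-\lambda t}N(0),\qquad t\ge0.
\end{equation}
If Assumption~\ref{ass} holds and there is no directed cycle, the pair can be chosen with $\Delta=0$. Then $N(t)=0$ for $t\ge T_f$, where $T_f$ does not depend on the initial condition.
\end{thm}

\begin{proof}
The pairs are given by Lemmas~\ref{lem:inv} and~\ref{lem:bez}. The input up to time $t+h$ depends only on $\xi$ up to time $t$. Existence and uniqueness therefore follow in steps of length $h$.

From now on $\xi$ denotes its restriction to $t>0$. Then $y=H\xi+d_y$ and $u=K\xi+d_u$, where $d_y$ and $d_u$ come from the initial memory and are supported in $[0,T_0]$. Substitution in \eqref{io} gives
\begin{equation}\label{closed}
(I+\Delta)\xi=d+Bd_u-Pd_y.
\end{equation}
By \eqref{bezout}, $I+\Delta$ has an inverse over $\cM_+$ with finite $\lambda$-norm. With \eqref{nodes}, this writes each of $\xi,y,u,\omega,\eta$ as a sum of convolutions of $d_\omega,d_\eta,d_y,d_u$ with fixed matrices over $\cM_+$ of finite $\lambda$-norm. Young's inequality bounds these five signals by $CN(0)$ in $L^2(\ee^{2\lambda t}dt)$.

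Let $\bar\kappa=\max_e\kappa_e$. By integration along characteristics, $Z(\cdot,t)$ is a bounded linear function of $(\omega,\eta)$ on $[t-\bar\kappa,t]$ and, when $t\le\bar\kappa$, of the initial state. This proves \eqref{exp}.

In the last case $\Delta=0$, and all the matrices above have compact support. So do $d_\omega,d_\eta,d_y,d_u$, in a fixed interval. Hence all signals, and then $Z$, vanish after a fixed time.
\end{proof}

The number of sensors cannot be reduced. Setting $\tilde q\equiv0$ and $u=0$, and taking any constant $y\in\mathbb R^m$, gives an $m$-dimensional space of stationary solutions. Fewer than $m$ scalar linear measurements vanish on one of its nonzero elements.

In \cite{YAK}, dissipativity also serves to secure robustness to small delays, which cannot be expected with infinitely many unstable modes \cite{LRW}. Our design retains this robustness under the corresponding hypothesis. Let $P_0$ be obtained from $P$ by deleting the integral term in every $D_e$.

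\begin{prop}\label{prop}
Let Assumption~\ref{ass} hold and let $P_0$ be invertible over $\cM_+$. Then there is a pair $(H,K)$ such that $(H,\operatorname{diag}(\delta_{t_j})K)$ is admissible for all sufficiently small input delays $t_j\ge0$, $j\in\cR$.
\end{prop}

\begin{proof}
The matrix $Y=(P-P_0)P_0^{-1}$ is absolutely continuous. With \eqref{gains}, put $H'=P_0^{-1}-HY$ and $K'=-K_\infty Y$. Then
\[
PH'-BK'=I+Y-(PH-BK_\infty)Y=I.
\]
Moreover $H'(\{0\})=P(\{0\})^{-1}$, and $K'$ is absolutely continuous and supported in $[h,\infty)$. Truncate $H'$ and $K'$ far enough to obtain $\|\Delta\|_\lambda<1/2$. Translation is continuous in $L^1(\ee^{\lambda t}dt)$, so \eqref{bezout} persists under small delays.
\end{proof}

\subsection{The feedback law on the nonlinear model}

For quasilinear systems, stability of the linearization does not in general imply stability in $C^1$ \cite{CN}. We therefore ask for smallness in a stronger norm. Write $|Z(t)|_k$ for the $C^k$ norm of $Z(\cdot,t)$. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[h,\infty)$. We start \eqref{ctrl} with zero memory and feed it $\chi y$, where $y$ now collects the exact entrance values of $w-v_m$. An initial state is \emph{$k$-compatible} if it is $C^k$ and satisfies the compatibility conditions up to order $k$ for the constant input $U^\star$.

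\begin{thm}\label{thm:nl}
For any admissible pair there are an integer $k\ge2$ and $\varepsilon_0,C,\nu>0$ with the following property. For every $k$-compatible initial state with $|Z(0)|_k\le\varepsilon_0$, the system \eqref{arz1}-\eqref{bc3} with this controller has a unique global $C^k$ solution, and
\begin{equation}\label{nl}
|Z(t)|_1+|u(t)|\le C\ee^{-\nu t}|Z(0)|_k,\qquad t\ge0.
\end{equation}
If there is no directed cycle and $\Delta=0$, one can take $k=2$ and any $\nu>0$, with $\varepsilon_0$ and $C$ depending on $\nu$.
\end{thm}

\begin{proof}
Rescale each road to $[0,1]$. For classical solutions, \eqref{arz1}-\eqref{arz2} take the form
\begin{equation}\label{ql}
\partial_tZ+M(Z)\partial_xZ=\Gamma Z.
\end{equation}
Here $\Gamma$ is constant, and $M$ is diagonal with entries $v_e/L_e$ and $(v_e-\gamma_e(w_e-v_e))/L_e$. Replacing $M(Z)$ by $M(0)$ gives \eqref{lin1}-\eqref{lin2}. The boundary conditions are exactly \eqref{lin3}-\eqref{lin6}, with $\tilde q_e$ replaced by the smooth function $q_e-q_e^\star=\tilde q_e+O(|Z|^2)$. Near $Z=0$ the speeds do not vanish, and the incoming values are smooth functions of the outgoing values and $u$.

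We use the classical local theory for such problems \cite{LY}. A $C^k$ input and compatible $C^k$ initial values give a unique local $C^k$ solution. It extends as long as it stays bounded in $C^k$ and in a fixed small ball of $C^0$. Its derivatives of order $k$ satisfy the differentiated equations in integral form along characteristics. (The case $k>1$ follows from the case $k=1$, applied to the diagonal system for $Z,\dots,\partial_t^{k-1}Z$.)

We have $u=W(\chi y)$ with $W=KH^{-1}$. This matrix is supported in $[h,\infty)$, so (M2) gives $\|W\|_{-\Lambda}\to0$ as $\Lambda\to\infty$. The input vanishes on $[0,h]$, and a $C^k$ solution on $[0,t]$ determines a $C^k$ input on $[0,t+h]$. The local theory thus applies to the closed loop.

Let $k\ge2$ and $\varepsilon=|Z(0)|_k$. Suppose that the solution exists on $[0,T_1]$ with $|Z|_1\le\beta$, where $\beta\le1$ is small. Below, $c$ does not depend on $k$, $\lambda$ or $\Lambda$, while $C$ may. Neither depends on $T_1$, $\beta$ or $\varepsilon$.

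\emph{Step 1: growth of the high norm.} For $1\le j\le l$ and $l\ge2$, interpolation gives
\[
|Z|_j\le C|Z|_1^{(l-j)/(l-1)}|Z|_l^{(j-1)/(l-1)}.
\]
Hence a product of at least two $x$-derivatives of $Z$, with orders in $[1,l]$ adding up to at most $l+1$, is bounded by $C\beta|Z|_l$. This is also clear for $l=1$. Put $Z_j=\partial_t^jZ$. Repeated use of \eqref{ql} then shows
\[
\|Z_j-(-M)^j\partial_x^jZ\|_\infty\le C|Z|_{j-1},\qquad1\le j\le k.
\]
So $R(t)=\max_{j\le k}\|Z_j(\cdot,t)\|_\infty$ is equivalent to $|Z(t)|_k$, and the product bound holds for $t$-derivatives too.

Multiply \eqref{ql} by $M^{-1}$, apply $\partial_t^j$ with $j\le k$, and multiply by $M$. The product bound gives
\[
\partial_tZ_j+M(Z)\partial_xZ_j=\Gamma Z_j+r_j,\qquad|r_j|\le C\beta R.
\]
Likewise $\partial_t^j(q_e-q_e^\star)$ and $\partial_t^j\tilde q_e$ differ by at most $C\beta R$. The boundary conditions are linear in $q$, $w$ and $U$, so the incoming and outgoing values satisfy
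\begin{equation}\label{inout}
|Z_j^{\rm in}|\le c\big(|Z_j^{\rm out}|+|u^{(j)}|\big)+C\beta R.
\end{equation}

For large $\Lambda\ge1$ let $\bar R=\sup_{t\le T_1}\ee^{-\Lambda t}R(t)$. Let $t_0>0$ be a lower bound for the time a characteristic takes to cross a road. Following characteristics backwards, we find
\begin{align*}
\ee^{-\Lambda t}|Z_j(x,t)|&\le R(0)+\sup_{s\le t}\ee^{-\Lambda s}|Z_j^{\rm in}(s)|+\frac{c+C\beta}{\Lambda}\bar R,\\
\ee^{-\Lambda t}|Z_j^{\rm out}(t)|&\le R(0)+\Big(\ee^{-\Lambda t_0}+\frac{c+C\beta}{\Lambda}\Big)\bar R.
\end{align*}
For $t>h$, since $\chi y=y$ after time $h$,
\[
\ee^{-\Lambda t}|u^{(j)}(t)|\le c\|W\|_{-\Lambda}\Big(\bar R+C\sup_{[0,h]}R\Big).
\]
Combining these bounds with \eqref{inout} yields
\begin{align*}
\bar R\le{}&cR(0)+C\,\mathbf 1_{\{T_1>h\}}\sup_{[0,h]}R\\
&+\Big[c\big(\ee^{-\Lambda t_0}+\Lambda^{-1}+\|W\|_{-\Lambda}\big)+C\beta\Big]\bar R.
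\end{align*}
Fix $\Lambda$ so that the first term in the bracket is at most $1/4$. This choice is independent of $k$ and $\lambda$. Then take $\beta$ with $C\beta\le1/4$. Using the inequality first on $[0,\min(h,T_1)]$ and then on $[0,T_1]$, we obtain
\begin{equation}\label{high}
|Z(t)|_k\le C\varepsilon\,\ee^{\Lambda t}.
\end{equation}

\emph{Step 2: decay of the low norm.} The solution satisfies the linear closed loop with three errors. The first is $(M(0)-M(Z))\partial_xZ$ in the PDEs, and the second is $O(|Z|^2)$ in the boundary conditions. Both are at most $c\beta|Z(t)|_0$. The third is $(\chi-1)y$ in the measurement. It is supported in $[0,h]$ and is at most $C\varepsilon$ by \eqref{high}.

Let $r(t)$ be the largest of the three sup norms. Integration along the characteristics of the linear system gives \eqref{nodes} and \eqref{closed} again. The terms $d_\omega,d_\eta,d_y$, and the expression of $Z(\cdot,t)$ through $(\omega,\eta)$, acquire contributions bounded by a constant times the maximum of $r$ on $[t-\bar\kappa,t]\cap[0,T_1]$. All convolutions in the proof of Theorem~\ref{thm:lin} are causal, so Young's inequality in the weighted sup norm applies on $[0,T_1]$. It gives
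\[
\sup_{t\le T_1}\ee^{\lambda t}|Z(t)|_0\le C\varepsilon+C\beta\sup_{t\le T_1}\ee^{\lambda t}|Z(t)|_0.
\]
After decreasing $\beta$,
\begin{equation}\label{low}
|Z(t)|_0\le C\varepsilon\,\ee^{-\lambda t}.
\end{equation}

\emph{Step 3: conclusion.} Interpolation between \eqref{high} and \eqref{low} gives
\[
|Z(t)|_1\le C\varepsilon\,\ee^{-\nu t},\qquad\nu=\frac{(k-1)\lambda-\Lambda}{k}.
\]
Since $\Lambda$ is independent of $k$, we can choose $k$ with $\nu>0$. We then fix $\beta$ as above, and $\varepsilon_0<\beta$ with $C\varepsilon_0\le\beta/2$. The norm $|Z|_1$ can never reach $\beta$, and by \eqref{high} the solution is global. Finally, \eqref{bc1} gives $|u|\le c|Z|_0$.

If there is no directed cycle and $\Delta=0$, all matrices in Step 2 have compact support. Then $\lambda$ is arbitrary, and $k=2$ gives any rate $\nu$.
\end{proof}

If $U_j^\star>0$ for all $j\in\cR$, estimate \eqref{nl} also keeps the ramp flows positive for small initial perturbations.

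\section{Sharpness of the Graph Conditions}

We allow a road to be cut into segments with different constants, joined by unmetered junctions. This does not affect Assumption~\ref{ass}. Indeed, by Definition~\ref{def}, a cut point of road $e$ belongs to a shielded set if and only if $e^-$ does, so the shielded sets before and after cutting correspond.

\begin{thm}\label{thm:conv}
The following hold for every layout.

(a) Suppose there is no linking. Then for all parameters, in both the linearized and the nonlinear model, there are arbitrarily small smooth perturbations, supported inside one road, from which no input drives the state to the steady state.

(b) Suppose there is a linking. Then an admissible pair exists for some parameters, so that \eqref{exp} and \eqref{nl} hold for them.

(c) Suppose there is a shielded set, and cut every road into two segments. Then for some parameters the linearized model has an initial state from which no input drives $Z$ to zero in $L^2$.
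\end{thm}

\begin{proof}
(a) By Menger's theorem \cite{BG}, the largest number of disjoint paths from $\cE$ to $\cR$ equals the smallest size of a node set that meets all such paths. So some set $\mathcal C\subset\cN$ with $|\mathcal C|<m$ meets them all.

Given real numbers $(\psi_i)_{i\in\cE}$, let $\psi_n$ be the expected value of $\psi$ at the end of the upstream walk from $n$. Then $\psi_j=\sum_{e^+=j}\alpha_e\psi_{e^-}$ for $j\in\cJ$. Since $|\mathcal C|<m$, we can choose $\psi|_{\cE}\neq0$ with $\psi|_{\mathcal C}=0$. The walk from a ramp meets $\mathcal C$ almost surely, so the Markov property gives $\psi|_{\cR}=0$. By \eqref{arz1} and the flux conditions,
\begin{align*}
&\frac{d}{dt}\sum_e\psi_{e^-}\int_0^{L_e}(\rho_e-\rho_e^\star)\,dx\\
&\quad=\sum_{j\in\cJ}\psi_j(\eta_j+u_j)-\sum_{j\in\cJ}\eta_j\sum_{e^+=j}\alpha_e\psi_{e^-}=0.
\end{align*}
Here $\eta_j$ is given by \eqref{lin5} with $q_e-q_e^\star$ in place of $\tilde q_e$. The computation uses only conservation of vehicles. It is valid for the linearized model, and for any weak solution whose flux traces satisfy \eqref{bc1} and \eqref{bc3}. A small density bump on an entrance road with $\psi_{e^-}\ne0$ makes the conserved quantity nonzero. Convergence is then impossible, even in $L^1$.

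(b) Each junction is entered by at most one road of the linking. By Remark~\ref{rem:free} we can therefore choose the priorities so that their product $\pi_i$ along the $i$-th path exceeds $1/2$. We also let the times $b_e$ add up to $1$ along each path, and take $b_e=1$ on all other roads.

Let $B_1$ be the square submatrix of $B$ given by the ramps of the linking, in the order of the entrances. Its entry $(i,l)$ is the sum of $(\prod\alpha_e)\delta_{\sum b_e}$ over the walks from entrance $i$ to ramp $l$. Such a walk is either a path of the linking or uses another road. Thus $B_1=\delta_1(\Pi+B')$, where $\Pi=\operatorname{diag}(\pi_i)\delta_0$ and $B'$ is a nonnegative matrix over $\cM_+$.

Each column of $B_1$ has mass one, because the upstream walk stops almost surely. So column $l$ of $B'\Pi^{-1}$ has mass $(1-\pi_l)/\pi_l<1$. By (M1), $B_1$ is invertible over $\cM$, and Lemma~\ref{lem:bez} applies.

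(c) We construct an undamped oscillation that the ramps cannot affect. On one segment, for $s\in\mathbb C$, let $\Psi$ and $\Theta$ solve
\[
\Psi'=-\frac s\mu\Psi,\qquad\Theta'=\frac{s+1/\tau}{v^\star}\Theta-\frac{sg\kappa}{L}\Psi,
\]
and put
\[
\Phi=\int_0^L\Big(\frac{\Psi z}{\mu}+\frac{(\Theta-g\Psi)\tilde w}{v^\star}\Big)dx.
\]
Integration by parts in \eqref{lin1}-\eqref{lin2}, and variation of constants, give
\begin{align}
\dot\Phi&=s\Phi+\big[\Psi\tilde q-\Theta\tilde w\big]_0^L,\label{adj1}\\
\Theta(0)&=\ee^{-a-sf}\Theta(L)+g\,\Psi(0)\,s\kappa\frac{1-\ee^{-a-s\kappa}}{a+s\kappa}.\label{adj2}
\end{align}

Take $s=\ii$. To each original road $e$ we will assign a number $b_e\in[2\pi,4\pi)$. Using Remark~\ref{rem:free}, give both of its segments $a=\ln2$, $\kappa=3\pi$ and $b=b_e/2$. Take $\sigma=v_m$ on the upstream segment and $\sigma=v_m/2$ on the downstream one, so that $g_{\rm down}=2g_{\rm up}$.

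Let $\Psi$ and $\Theta$ be continuous at the cut. Let $\Psi$ equal a number $\psi_{e^-}$ at the upstream end of the road, and let $\Theta=0$ at its downstream end. By \eqref{adj2}, the value of $\Theta$ at the upstream end is a multiple of
\[
g_{\rm up}+g_{\rm down}\,\ee^{-a-\ii\kappa}=0.
\]
Now let $\Phi$ denote the sum over all segments. Since $\tilde q$ and $\tilde w$ are continuous at the cuts, \eqref{adj1} and \eqref{lin3}-\eqref{lin6} give
\[
\dot\Phi=\ii\Phi+\sum_{j\in\cJ}\eta_j\Big(\sum_{e^+=j}\alpha_e\ee^{-\ii b_e}\psi_{e^-}-\psi_j\Big)-\sum_{j\in\cR}\psi_ju_j,
\]
with sums over the original nodes and roads. It remains to make both sums vanish.

Let $S$ be shielded. Set $\psi=0$ outside $S$, which removes the last sum. On the roads that end in $S$, take $b_e=2\pi$ and any priorities. For $n\in S$, let $\psi_n$ be the probability that the upstream walk from $n$ stops without leaving $S$. It depends only on the priorities just chosen, and it is positive by the first property of shielded sets. The coefficient of $\eta_j$ now vanishes for $j\in S$.

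A junction $j\notin S$ receives from $S$ either no road or $p\ge2$ roads. In the first case its coefficient is zero. In the second, choose the priorities at $j$ so that $\alpha_e\psi_{e^-}$ is the same on these $p$ roads. Give them the times $b_e=2\pi(1+l/p)$, $l=0,\dots,p-1$. The coefficient of $\eta_j$ is then a multiple of the sum of the $p$-th roots of unity, which is zero. All remaining choices are arbitrary.

Thus $\dot\Phi=\ii\Phi$, and $|\Phi|$ is constant for every input. The functional $\Phi$ is bounded on $L^2$. It is nonzero because $\psi=1$ at the entrances in $S$. This proves (c).
\end{proof}

On trees nothing depends on the parameters.

\begin{cor}\label{cor}
Suppose that the graph, with directions ignored, is a tree. For any given parameters the following are equivalent:
\begin{enumerate}
\item there is a linking;
\item a controller \eqref{ctrl} stabilizes the linearized model in finite time;
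\item from every $L^2$ initial state, some input drives the linearized model asymptotically to zero;
\item from every $2$-compatible initial state with $|Z(0)|_2$ small enough, some input drives the nonlinear model asymptotically to the steady state.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem~\ref{thm:conv}(a), each of the last three statements implies the first. By Theorems~\ref{thm:lin} and~\ref{thm:nl}, it suffices to show that a tree with a shielded set $S$ has no linking.

Let $S$ have $p$ connected components. Each of them contains an entrance. Let $\partial S$ be the set of junctions outside $S$ that receive a road from $S$. Each of them receives at least two. Contract every component of $S$ to a point. The roads from $S$ to $\partial S$ then form a forest on $p+|\partial S|$ vertices with at least $2|\partial S|$ edges, so $|\partial S|\le p-1$. Every path from an entrance in $S$ to a ramp meets $\partial S$. There are at least $p$ such entrances, so their paths cannot be disjoint.
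\end{proof}

\section{Examples}

\emph{Two connected roads.} In \cite{YAK}, road 2 is followed by road 1, with the ramp between them. The only candidate for a shielded set is the entrance alone, and the junction receives exactly one road from it. So Assumption~\ref{ass} holds. Here $B=\delta_{b_2}$ and $P=D_2+\ee^{-a_2}\delta_{\kappa_2}D_1$. Finite-time stabilization is achieved for all parameters by
\[
H=P^{-1}|_{[0,b_2+h]},\qquad K=\delta_{-b_2}(PH-\delta_0).
\]
By (M1), Proposition~\ref{prop} applies when
\[
|g_1/g_2-1|\,\ee^{-a_2}+(g_1/g_2)\,\ee^{-a_1-a_2}<1,
\]
which is the counterpart of the dissipativity assumption of \cite{YAK}. This inequality is a real restriction. If both roads have the same $a$ and $\kappa$, the Laplace transforms of $P$ and $P_0$ contain the factor $g_2+g_1\ee^{-a-\kappa s}$. For $g_1>\ee^ag_2$ it has infinitely many zeros with positive real part. Such plants are excluded in \cite{YAK,Auriol,BAB} and covered by Theorems~\ref{thm:lin} and~\ref{thm:nl}.

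The junction coefficients displayed in \cite{YAK} differ from those of \eqref{lin3}-\eqref{lin5}, but Theorem~\ref{thm:lin} applies to that system as well. In the notation of \cite{YAK}, replace $\tilde q_2$ by $\tilde v_2-r_2\tilde w_2$ and $\tilde q_1$ by $(r_2/r_1)(\tilde v_1-r_1\tilde w_1)$. This gives \eqref{nodes} with a rescaled input and another compactly supported $D$, for which $P(\{0\})=-r_2\ne0$. The proof uses nothing more.

\emph{A merge.} Let two entrance roads merge into one corridor. If all ramps are at the merge or downstream of it, there is no linking, and no number of ramps can stabilize the network. One ramp on a branch and one on the corridor suffice for all parameters.

\emph{Two parallel routes.} Let a single road split into two routes that merge again. With one ramp at the merge there is a linking, but the entrance and the diverge form a shielded set. Stabilizability then depends on the parameters of the segments. With the ramp in the middle of either route, Assumption~\ref{ass} holds.

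\emph{A ring road.} Take a ring with one entrance, one exit and one ramp at any of its junctions. A shielded set would consist of the entrance and an initial arc of the ring, possibly empty. The next junction would receive exactly one road from it. So Assumption~\ref{ass} holds.

\section{Concluding Remarks}

For linearized congested ARZ networks with the couplings \eqref{bc1}-\eqref{bc3}, two graph conditions decide whether ramp metering can stabilize for no parameters, for some, or for all, when roads may have several segments. In the last case one sensor per entrance suffices, and dissipativity is not required. The nonlinear result is local and loses derivatives, so we do not claim Lyapunov stability in a single norm. Robustness to unknown delays is proved only under the hypothesis of Proposition~\ref{prop}. We have not optimized the settling time, and networks that mix free and congested roads are not treated.

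\end{document}
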